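# THE RATE OF CONVERGENCE AND THE SMOOTHED COMPLEXITY OF OUTER-APPROXIMATION FOR NONLINEARITIES OF BOUNDED ORDER

Claude

*Autonomous unpublished manuscript*

Iteration bounds are derived for the outer-approximation algorithm of Duran and Grossmann on convex mixed-integer programs in which each function is nonlinear in at most $r$ linear forms. After $k+1$ feasible subproblems the gap between the bounds is at most $144\sqrt r\,Wk^{-2/(r+1)}$, where $W$ is the total nonlinearity weighted by bounds on the Lagrange multipliers. The numbers of variables and constraints do not otherwise enter. If the $m$ integer variables are binary and have independent costs of density at most $\phi$, then for fixed $r$ the expected number of feasible subproblems until exact termination is $O((1+m\phi W)^{(r+1)/2})$. Both exponents are best possible. The number of infeasible subproblems is bounded in terms of their least violation. Generalized Benders decomposition and nonlinear branch and bound are shown to be exponential in the same model, even for $r=1$. Finally, the assertion that outer-approximation never needs more iterations than generalized Benders decomposition is disproved by a program on which the respective counts are $2^{m-1}+1$ and 2.

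*Key words:* Mixed-integer nonlinear programming, outer-approximation, rate of convergence, smoothed analysis, Benders decomposition.

## 1. Introduction

This paper is concerned with the number of iterations needed to solve the mixed-integer nonlinear program

$$
z=\min\{c^{\mathrm T}y+f(x):\ g(x)+By\le 0,\ x\in X,\ y\in U\}. \tag{P}
$$

Here $X\subset R^n$ is a polytope, $U\subset R^m$ is a finite set of integer points, and $f,g_1,\dots,g_p$ are convex and continuously differentiable on $X$. Duran and Grossmann [6] proposed to solve $P$ by alternating between nonlinear subproblems and mixed-integer linear master programs. Their four test problems took between two and six iterations, although the last has 25 binary variables. They attributed this to lower bounds that dominate those of generalized Benders decomposition (GBD) [8], and concluded that their algorithm never takes more iterations than GBD [6, Section 11].

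The algorithm has since become standard, but its general guarantee is only that no element of $U$ is visited twice [2, 7]. Fletcher and Leyffer [7] gave an example in which every element is visited. Hijazi, Bonami and Ouorou [10] gave one with $2^m$ iterations, and showed that assigning a variable to each term of a separable function removes the difficulty in their example. Such reformulations are effective in practice [10, 13]. Covering arguments give rates for methods that linearize at the solution of the master program (see for instance [19]). They do not apply directly here, because the point of linearization may be far from that solution.

The purpose of this paper is to determine the rate of the original algorithm, and its smoothed complexity in the sense of Spielman and Teng [16]. Both depend on two quantities defined in Section 2. The *order* $r$ is the largest number of linear forms in which one function is nonlinear. The *nonlinearity* $W$ is a sum of one term per function, weighted by a bound on its multiplier. The results are as follows.

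1. The gaps of all feasible iterations after the first iteration form a sequence whose $\ell_{(r+1)/2}$ norm is at most $144\sqrt r\,W$ (Theorem 1). Thus, for fixed $r$ and $W=O(|z|)$, the number of feasible subproblems needed for a given relative gap does not grow with the size of the problem.
2. For binary variables with randomly perturbed costs and fixed $r$, the expected number of feasible subproblems is polynomial in $m$, $W$ and the density bound (Theorem 2). It is logarithmic in $m$ for unconstrained binary variables that act through a few linear forms on a suitably smooth value function (Theorem 3).
3. If the master solution is also linearized and the feasibility tolerance is random, a polynomial bound for fixed $r$ holds with high probability, without any constraint qualification (Theorem 4).
4. The exponents in Theorems 1 and 2 cannot be improved (Theorem 5).
5. No such bounds hold for GBD or nonlinear branch and bound, even when $r=1$ (Theorem 6). Nevertheless, GBD can be exponentially faster than outer-approximation (Theorem 7).

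The rate rests on a potential that integrates the square root of the error of a smoothed linear model. The smoothing is the functional form of Dudley's use of parallel bodies [5], and volume arguments for adaptive polyhedral approximation were used by Kamenev [12]. The probabilistic step is an isolation lemma in the line of Beier and Vöcking [1] and Röglin and Teng [15]. For the lower bound, a program is constructed on which the algorithm first measures the perturbation of the costs and then cancels it in its own master program.

All results count subproblems. The time needed to solve a master program is not considered.

## 2. Outer-approximation

Write $g_0=f$, let $B_j$ be row $j$ of $B$, and let $|\cdot|$ denote the Euclidean norm. Iteration $i$ starts from an assignment $y^i\in U$ and solves

$$
z(y^i)=c^{\mathrm T}y^i+\min\{f(x):g(x)+By^i\le0,\ x\in X\}. \tag{$S(y^i)$}
$$

Let $x^i$ be a solution. If $S(y^i)$ is infeasible, $x^i$ is taken to minimize the largest constraint violation over $X$, as in [7]. With

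$$\ell_j^i(x)=g_j(x^i)+\nabla g_j(x^i)^{\mathrm T}(x-x^i),$$

the master program is

$$
\begin{aligned}
z^i=\min\ &c^{\mathrm T}y+\mu\\
\text{s.t. }&\ell_0^k(x)\le\mu,\quad \ell_j^k(x)+B_jy\le0\qquad(k\le i,\ 1\le j\le p),\\
&x\in X,\ y\in U.
\end{aligned}\tag{$M^i$}
$$

The algorithm stops if $M^i$ is infeasible or if $z^i\ge z^*$, the best value $z(y^k)$ found so far. Otherwise $y^{i+1}$ is taken from an optimal solution of $M^i$. The starting point and the resolution of ties are arbitrary. By convexity, $z^1\le z^2\le\dots\le z$.

Except in Section 6, every feasible subproblem is assumed to have a Lagrange multiplier vector $u\ge0$. The Slater condition of [6] ensures this, and it is needed only for the nonlinear rows. The optimality conditions give

$$
\ell_0^i(x)+\sum_{j=1}^p u_j\bigl(\ell_j^i(x)+B_jy^i\bigr)\ge f(x^i)\qquad\text{for all }x\in X. \tag{1}
$$

Hence the constraints of $M^i$ imply the *Benders cut*

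$$
\mu\ge f(x^i)+u^{\mathrm T}B(y-y^i), \tag{2}
$$

and a feasible assignment is never repeated. GBD is the method whose master program retains only the cuts (2) from feasible subproblems.

A function $h$ has *order* at most $r$ if its gradients on $X$ lie in an affine space of dimension $r$. An example is an affine function plus a function of $r$ linear forms. Throughout, $r\ge1$ bounds the orders of $g_0,\dots,g_p$, and

$$a=(r+1)/2.$$

One may always take $r=n$. All four test problems of [6] have $r=1$ once each nonlinear term is given its own variable. Define

$$
\omega(h)=\max\{(\nabla h(x)-\nabla h(x'))^{\mathrm T}(\xi-\xi'):\ x,x',\xi,\xi'\in X\},
$$

and $\omega_j=\omega(g_j)$. Let $\bar u$ be such that every feasible subproblem has a multiplier vector $u\le\bar u$, and put

$$
W=\omega_0+\sum_{j=1}^p\bar u_j\omega_j. \tag{3}
$$

Linear rows contribute nothing to $W$, whatever their number, coefficients or multipliers. Note also that $W$ does not depend on $c$.

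The basic estimate limits how much successive tangents can improve the model of one function, wherever they are taken.

**Lemma 1.** *Let $h$ be convex, continuously differentiable and of order at most $r$ on $X$. Let $\ell_1,\dots,\ell_N$ be its tangents at arbitrary points $x^1,\dots,x^N\in X$, and put*

$$e_i=\max_{x\in X}\Bigl[\ell_i(x)-\max_{k<i}\ell_k(x)\Bigr],\qquad i\ge2.$$

*Then $e_i\ge0$ and $\bigl(\sum_{i\ge2}e_i^{\,a}\bigr)^{1/a}\le144\sqrt r\,\omega(h)$.*

**Proof.** Convexity gives

$$\ell_i(x^i)\ge\ell_k(x^i)\quad\text{for all }i,k, \tag{4}$$

so $e_i\ge0$. If $\omega=\omega(h)$ is zero, the tangents differ by constants on $X$, and by (4) they coincide. Assume $\omega>0$.

*Normalization.* Subtract $\ell_1$ from all the tangents. They then factor through a projection of $X$ of dimension $d$, where $1\le d\le r$. Regard this projection as a convex body $D\subset R^d$ with $x^1=0$. By John's theorem [11], applied to the symmetric body $D-D$, there are linear coordinates in which $D-D$ lies between the balls of radii $d^{-1/2}$ and 1. The slope $s_i$ of $\ell_i$ then has norm at most $\sqrt d\,\omega$. After division of the tangents by this number,

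$$\ell_1=0,\qquad |s_i|\le1,\qquad |x|\le1\ \text{ on }D. \tag{5}$$

Also $e_i\le1$, since $\ell_i(0)\le0$.

*The potential.* Put $M_i=\max_{k\le i}\ell_k$, and for $w\in R^d$ define

$$
F_i(w)=\min_{x\in D}\bigl[2M_i(x)+|w-x|^2\bigr],\qquad
\Phi_i=\int_{|w|\le3}\sqrt{F_N(w)-F_i(w)}\,dw .
$$

The integrand is nonincreasing in $i$. With $\lambda_i(w)=2\ell_i(w)-|s_i|^2$, completing the square gives

$$2\ell_i(x)+|w-x|^2=\lambda_i(w)+|w-x-s_i|^2. \tag{6}$$

Thus $F_i\ge\lambda_i$. Taking $x=x^i$ in the definition of $F_N$ and using (4), we obtain

$$0\le F_N-F_i\le A_i:=F_N-\lambda_i\le|w-x^i-s_i|^2. \tag{7}$$

In particular $\Phi_1\le3^{d+1}\kappa_d$, where $\kappa_d$ is the volume of the unit ball.

*One step.* Let $i\ge2$ and $e_i>0$, and let $\hat x\in D$ attain $e_i$. Put $R=|\hat x-x^i|$ and $\rho=\sqrt{e_i/2}$. The concave function $\ell_i-M_{i-1}$ equals $e_i$ at $\hat x$ and is nonnegative at $x^i$. It is therefore at least $\rho^2$ on the half $I$ of the segment $[\hat x,x^i]$ that contains $\hat x$.

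Consider the tube

$$T=\{x+s_i+v:\ x\in I,\ |v|\le\rho\},$$

which lies in the ball of radius 3. For $w=x+s_i+v\in T$, identity (6) gives

$$F_{i-1}(w)\le\lambda_i(w)+|v|^2-2\rho^2\le\lambda_i(w)-\rho^2 .$$

By (7), $\sqrt{A_i}\le R+\rho$ on $T$. On $T$ the integrand therefore decreases by at least

$$\sqrt{A_i+\rho^2}-\sqrt{A_i}\ge\frac{\rho^2}{2R+3\rho}.$$

Since $\kappa_d\le2\kappa_{d-1}$, the volume of $T$ is

$$\kappa_{d-1}\rho^{d-1}R/2+\kappa_d\rho^d\ge\kappa_d\rho^{d-1}(2R+3\rho)/8 .$$

The distance $R$ cancels in the product, and $\Phi_{i-1}-\Phi_i\ge\kappa_d\rho^{d+1}/8$.

Summing gives $\sum(e_i/2)^{(d+1)/2}\le8\cdot3^{d+1}$. The $\ell_{(d+1)/2}$ norm of $(e_i)$ is thus at most $18\cdot8^{2/(d+1)}\le144$, and its $\ell_a$ norm is no larger. Undoing the normalization proves the lemma. □

## 3. Bounding properties

Let $e_{ji}$ be the quantity of Lemma 1 for the function $g_j$ and the points generated by the algorithm. An iteration with a large gap must improve the models substantially. All functions are linearized in every iteration, so their contributions can be added in norm.

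**Theorem 1.** *Let $I$ be the set of iterations $i\ge2$ with a feasible subproblem. Then*

$$
\Bigl(\sum_{i\in I}\bigl(z(y^i)-z^{i-1}\bigr)^{a}\Bigr)^{1/a}\le144\sqrt r\,W. \tag{8}
$$

*In particular, after $k+1$ feasible subproblems the upper bound exceeds the lower bound by at most $144\sqrt r\,Wk^{-2/(r+1)}$.*

**Proof.** Let $(\hat x,y^i,\hat\mu)$ be the solution of $M^{i-1}$. By the definition of $e_{ji}$,

$$\ell_0^i(\hat x)\le\hat\mu+e_{0i},\qquad \ell_j^i(\hat x)+B_jy^i\le e_{ji}\quad(j\ge1). \tag{9}$$

Substitute these inequalities in (1) and add $c^{\mathrm T}y^i$. This gives

$$0\le z(y^i)-z^{i-1}\le e_{0i}+\sum_{j\ge1}\bar u_je_{ji}.$$

Minkowski's inequality and Lemma 1 yield (8). The current difference between the bounds is at most each of the gaps already encountered, which proves the last statement. □

For $r=1$, the *sum* of all the gaps is at most $144W$. For linear problems $W=0$, and one recovers the observation in [6] that two iterations suffice.

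## 4. Infeasible subproblems

For an infeasible assignment let

$$\nu(y)=\min_{x\in X}\max_j\,(g_j(x)+B_jy)>0.$$

The optimality conditions of this problem provide weights $u_j\ge0$ of sum one such that

$$\sum_ju_j\bigl(\ell_j^i(x)+B_jy^i\bigr)\ge\nu(y^i)\qquad\text{on }X.$$

Hence $y^i$ is not repeated. For $i\ge2$, (9) also gives $\nu(y^i)\le\max_je_{ji}$. Raising this to the power $a$, summing over $i$ and applying Lemma 1 proves the following.

**Corollary 1.** *If $\nu(y^i)\ge\nu_0>0$ for the infeasible assignments visited, their number is at most*

$$1+\sum_{j=1}^p\bigl(144\sqrt r\,\omega_j/\nu_0\bigr)^a .$$

## 5. Convergence under perturbed costs

Theorem 1 limits the number of visits to assignments that are far from optimal. For exact termination, the nearly optimal ones must also be counted. In this section and the next, $U\subseteq\{0,1\}^m$, and $c_1,\dots,c_m$ are independent with densities at most $\phi$. This covers arbitrary costs perturbed by uniform noise of width $1/\phi$. The set $U$ and the remaining data are arbitrary.

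Counts of the following form occur for reduced costs in random integer programs [3, 4]. Here one is needed for an arbitrary feasible set and an arbitrary nonlinear term.

**Lemma 2.** *Let $v$ be a real function on a nonempty set $V\subseteq\{0,1\}^m$. Let $N_t$ be the number of $y\in V$ at which $c^{\mathrm T}y+v(y)$ is within $t$ of its minimum. Then $\mathrm E\,N_t\le\exp(4\sqrt{m\phi t})$.*

**Proof.** A family of binary vectors *shatters* an index set $S$ if its restrictions to $S$ include all of $\{0,1\}^S$. By Pajor's lemma [14], a family with $N$ members shatters at least $N$ sets, the empty set included.

Fix $S$ of size $k$, and fix the costs outside $S$. For $\pi\in\{0,1\}^S$, the least objective value among the $y$ with restriction $\pi$ has the form $c_S^{\mathrm T}\pi+w(\pi)$, with $w$ independent of $c_S$. If the nearly optimal vectors shatter $S$, all these values are finite and lie within $t$ of each other.

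Suppose this happens for both $c_S$ and $c'_S$. Let $\pi$ indicate the coordinates with $c_l>c'_l$, and let $\bar\pi$ be its complement. Then

$$\|c_S-c_S'\|_1=(c_S-c'_S)^{\mathrm T}(\pi-\bar\pi)\le2t.$$

The vectors $c_S$ in question thus lie in an $\ell_1$ ball of volume $(4t)^k/k!$. It follows that

$$
\mathrm E\,N_t\le\sum_k\binom mk\frac{(4\phi t)^k}{k!}\le\sum_k\frac{(4m\phi t)^k}{(k!)^2}\le\exp(4\sqrt{m\phi t}).\qquad\square
$$

**Theorem 2.** *Let $U\subseteq\{0,1\}^m$, let the costs be independent with densities at most $\phi$, and put $Z=\max\{3,m\phi W\}$. The expected number of feasible subproblems solved until exact termination is at most*

$$C_r\bigl(Z/\ln^2Z\bigr)^{(r+1)/2},$$

*where $C_r$ depends only on $r$.*

**Proof.** Apply Lemma 2 to the feasible assignments, with $v(y)=z(y)-c^{\mathrm T}y$, which does not depend on $c$. At most $N_t$ iterations have $z(y^i)\le z+t$. Every other iteration in $I$ has a gap larger than $t$, so by (8) there are at most $(144\sqrt r\,W/t)^a$ of them.

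With $t=\ln^2Z/(64m\phi)$, the expected total is at most

$$1+\sqrt Z+\bigl(9216\sqrt r\,Z/\ln^2Z\bigr)^a .$$

Since $a\ge1$, the last term dominates. □

Corollary 1 bounds the remaining iterations for every $c$.

A much smaller count results when many unconstrained binary variables act through a few aggregates. An example is $f=mF$ with $x=Ay/m$ interior to $X$, where $F$ has a Lipschitz gradient. The linear and nonlinear costs are then both of order $m$.

**Theorem 3.** *Let $U=\{0,1\}^m$, $m\ge2$, with costs as in Theorem 2. Suppose that for all $y$ in a neighborhood of $[0,1]^m$,*

$$\min\{f(x):g(x)+By\le0,\ x\in X\}=V(Ay),$$

*where $A$ has $q$ rows and columns of norm at most one, and $V$ is convex on $R^q$ with an $(L/m)$-Lipschitz gradient, $L>0$. Then the expected number of iterations is at most*

$$\exp(4\sqrt{L\phi})+C_q(1+L\phi)^q\ln m .$$

**Proof.** The right side of (2) supports the differentiable function $V(Ay)$ at $y^i$, so it is the tangent there. Hence

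$$z(y^i)-z\le z(y^i)-z^{i-1}\le\frac L{2m}|A(y^i-y^k)|^2\qquad(k<i). \tag{10}$$

Lemma 2 accounts for the iterations with $z(y^i)-z\le L/m$. By (10), the other iterations $i\ge2$ fall into groups $j=1,\dots,\lceil\log_2m\rceil$, defined by

$$4^{j-1}L/m<z(y^i)-z\le4^jL/m.$$

The points $Ay^i$ of group $j$ are more than $2^{j-1}$ apart.

Let $\bar y$ minimize $c^{\mathrm T}y+V(Ay)$ on $[0,1]^m$, with value $\bar z$. By linear programming with $A\bar y$ fixed, it may be chosen with at most $q$ fractional coordinates. Put $\lambda=\nabla V(A\bar y)$ and $\bar c=c+A^{\mathrm T}\lambda$. Then $\bar c_l=0$ at the fractional coordinates, so rounding gives $z-\bar z\le q^2L/m$. By convexity and optimality,

$$z(y)-\bar z\ge\sum_l|\bar c_l|\,|y_l-\bar y_l| .$$

Let $n_j$ count the indices with $|\bar c_l|\le2^jL/m$. Every $y$ in group $j$ then satisfies $\|y-\bar y\|_1\le n_j+2^j+q^2$. Comparing volumes in $R^q$, the group has at most $C_q(1+2^{-j}n_j)^q$ members.

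It remains to bound the $q$-th moment of $n_j$. Fix a set $S$ of $q$ indices and the costs outside $S$. Let $\Delta$ denote differences between the solutions for two values of $c_S$. Optimality gives $\Delta\bar c_l\,\Delta\bar y_l\le0$ for each $l$, and $\Delta\bar c_l=A_l^{\mathrm T}\Delta\lambda$ for $l\notin S$, where $A_l$ is column $l$. By co-coercivity of $\nabla V$,

$$
\frac mL|\Delta\lambda|^2\le\Delta\lambda^{\mathrm T}A\,\Delta\bar y\le\sum_{l\in S}A_l^{\mathrm T}\Delta\lambda\,\Delta\bar y_l\le q|\Delta\lambda| .
$$

Thus $\lambda$ stays within $qL/m$ of a vector that does not depend on $c_S$. All indices of $S$ are therefore counted in $n_j$ with probability at most $(2\phi(2^j+q)L/m)^q$. Summing over $S$ gives

$$\mathrm E\binom{n_j}q\le\bigl(2L\phi(2^j+q)\bigr)^q .$$

Each group consequently has expected size at most $C_q(1+L\phi)^q$, with a larger constant $C_q$. □

This proof uses only the cuts (2), so Theorem 3 also holds for GBD. Theorems 1 and 2 do not, as Section 8 will show.

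## 6. A refinement for degenerate subproblems

The multipliers may be large, and $\nu_0$ small, when some assignment is barely feasible or barely infeasible. The connection between constraint qualifications and cycling is examined in [17]. Both parameters can be removed from the analysis by two familiar additions. The *refined algorithm* also linearizes at each master solution $\hat x$, as in the extended cutting plane method [18], and it excludes each visited assignment by an integer cut [6].

Let $P(\tau)$ be $P$ with right-hand side $\tau$ in the nonlinear rows. The linear rows are unchanged.

**Theorem 4.** *Let $P$ be feasible, with $U$ and $c$ as in Theorem 2 and $|c_l|\le1$. Let $\tau$ be uniform on $[0,\sigma]$ and independent of $c$. For $0<\delta<1/2$ put*

$$R=m+\max_Xf-\min_Xf,\qquad Y=m\phi\Bigl(1+\frac R{\sigma\delta}\Bigr).$$

*With probability at least $1-2\delta$, the refined algorithm solves $P(\tau)$ exactly in at most*

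$$2+\frac{55}\delta+\sum_{j:\,\omega_j>0}\Bigl(1+2\bigl(\sqrt r\,\omega_jY\bigr)^{1/2}\Bigr)^r$$

*iterations.*

**Proof.** Put $\varepsilon=1/Y$. Call a master solution after the first *inaccurate for $j$* if $g_j(\hat x)$ exceeds, by more than $\varepsilon$, all tangents taken at earlier master solutions.

Apply the normalization (5) to these tangents. By convexity, two solutions inaccurate for $j$, with slopes $s,s'$, satisfy

$$|(\hat x+s)-(\hat x'+s')|^2\ge4(s-s')^{\mathrm T}(\hat x-\hat x')>4\varepsilon/(\sqrt r\,\omega_j).$$

The points $\hat x+s$ lie in a ball of radius 2, so their number is at most the $j$-th term of the sum. This is Dudley's packing argument [5].

Let $\zeta(\tau)$ be the optimal value of $P(\tau)$. A master solution that does not stop the algorithm has value at most $\zeta(\tau)$. Indeed, either an optimal assignment is still admissible, or $z^*=\zeta(\tau)$. If that solution is not the first and is inaccurate for no $j$, it is feasible in $P(\tau+\varepsilon)$ with true objective value at most $\zeta(\tau)+\varepsilon$.

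For fixed $c$, the function $\zeta$ is nonincreasing and varies by at most $R$. Hence

$$\mathrm E[\zeta(\tau)-\zeta(\tau+\varepsilon)]\le\varepsilon R/\sigma .$$

By Markov's inequality, with probability at least $1-\delta$ all the assignments just considered are within $1/(m\phi)$ of optimal in $P(\tau+\varepsilon)$. By Lemma 2, applied for fixed $\tau$, the number of assignments with this property has expectation at most $e^4<55$. It exceeds $55/\delta$ with probability at most $\delta$. □

## 7. Test problems attaining the bounds

The exponent $(r+1)/2$ exceeds the exponent $r/2$ of polyhedral approximation. The reason is that the points $x^i$ can advance in very small steps while the master solutions remain far ahead of them. This requires the assignments to be visited in a precise order, which a perturbation of the costs would normally destroy. The following family restores that order.

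**Theorem 5.** *For each $r\ge1$ there is $\gamma>0$ with the following property. For every sufficiently large integer $b$, put*

$$\varepsilon=\gamma2^{-b/a},\qquad\sigma=\frac{\varepsilon}{32b(2b^2+2)} .$$

*There is a program of order $r$ with $m=2b$ binary variables, all subproblems feasible, and $W\le37r$, such that for every $c\in[0,\sigma]^m$ the algorithm started at $y^1=0$ performs more than $2^b$ iterations. Moreover $z-z^i\ge\varepsilon/8$ for all $i\le2^b$.*

The rate in Theorem 1 is therefore exact up to a factor depending on $r$. For uniform costs, $\phi=1/\sigma$ and $Z=O(b^42^{b/a})$. The number of iterations is then $\Omega((Z/\ln^4Z)^a)$, which matches Theorem 2 up to a power of the logarithm.

**Proof.** *A chain of tangents.* Let $h(\xi)=|\xi|^2/2$ on $[-3,3]^r$. Choose $\Omega(\varepsilon^{-(r-1)/2})$ unit vectors $v$ with pairwise inner products at most $1-\varepsilon$. List the points $\rho v$, for $\rho=1,1+\varepsilon,\dots\le2$, by increasing $\rho$ as $\xi_1,\xi_2,\dots$. For small $\gamma$ there are at least $2^{b+1}$ of them. Put $\xi_0=0$, and let $L_k$ be the tangent of $h$ at $\xi_k$.

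For $\xi_k=\rho v$ set $\hat\xi_k=3v$. If $\xi_{k'}=\rho'v'$, then

$$2(h-L_{k'})(\hat\xi_k)=(3-\rho')^2+6\rho'(1-v^{\mathrm T}v').$$

It follows that

$$L_{k'}(\hat\xi_k)\le L_k(\hat\xi_k)-\varepsilon\qquad(0\le k'<k). \tag{11}$$

*Variables.* The objective is $c^{\mathrm T}y+t$. The continuous variables are $t$, $\theta\in[0,1]$, $\xi\in[-3,3]^r$, $\eta\ge0$, $\pi\ge0$, and a pair $(\alpha_J,\beta_J)\in[0,1]\times[0,2]$ for each *register*

$$J=(l,s,o),\qquad 1\le l\le b,\quad 1\le s\le2b,\quad o\in\{0,1\}.$$

The remaining bounds in $X$ are taken large. The weight of $J$ is $\sigma_J=\sigma2^{-s}$. The only nonlinear rows are $h(\xi)\le\eta$ and $\alpha_J^2\le\beta_J$.

*Assignments.* Write $y=(y',y'')$ with $b$ bits in each part, and let $[\,\cdot\,]$ be the integer encoded by a bit string. Put $Q=2b^2$, and number the pairs $(l,s)$ lexicographically from 1 to $Q$. The set $U$ consists of $y=0$ and the following assignments.

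- For the pair $(l,s)$ with number $k$ there are two *probes*, with $[y'']=k$ and $y'$ equal to zero or to the $l$-th unit vector. A probe has index $k$ and level $F=-\varepsilon/4+4b\sigma k$. It reads the registers $(l,s',y'_l)$ with $s'<s$, and writes $(l,s,y'_l)$.
- For every $y'$ there is a *final assignment*, with $[y'']=Q+1$. It has index $Q+1+[y']$ and level $F=-\varepsilon/4+4b\sigma(Q+1)+\sigma2^{-b}[y']$. It reads all registers $(l,s,y'_l)$ and writes none.

At $y=0$ impose $\xi=0$, $\alpha=0$ and $t\ge0$. At an assignment with index $k$ and level $F$ impose

$$
\begin{gathered}
\xi=\xi_k+\theta(\hat\xi_k-\xi_k),\qquad \pi\ge\eta-L_k(\xi)+\varepsilon\theta,\\
t\ge F+\tfrac\varepsilon2(1-\theta)+\pi+\sum_{J\text{ read}}\sigma_J\beta_J .
\end{gathered}
$$

Impose also $\alpha_J=\theta$ if $J$ is read, $\alpha_J=1$ if it is written, and $\alpha_J=0$ otherwise. Each of these linear conditions is made specific to its assignment by relaxing it by a large multiple of the Hamming distance from that assignment. This distance is affine in $y$, so the program has the form $P$.

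*Subproblems.* We have $z(0)=0$. At any other assignment $\eta\ge h(\xi)\ge L_k(\xi)$, so $\pi\ge\varepsilon\theta$. Every optimal solution therefore has $\theta=0$, and

$$z(y)=c^{\mathrm T}y+F+\varepsilon/2>0.$$

Thus $z=0$. A visit linearizes $h$ at $\xi_k$, the written register at 1, and all other registers at 0. Call a register *set* once it has been linearized at 1.

The nonlinear rows can be slackened by increasing $\eta$ or $\beta_J$, at a cost per unit of at most 1 or $\sigma_J$. Multipliers therefore exist and are bounded by these numbers. This gives $W\le36r+4b\sigma\le37r$.

*Master programs.* Let $K(y)$ be $c^{\mathrm T}y$ plus the total weight of the set registers read by $y$. Then $0\le K(y)\le3b\sigma$. For a fixed $y\ne0$ with index $k$ and level $F$, the value of the master program has three properties.

(a) It is at least $F+K(y)$. A set register has $\beta_J\ge2\theta-1$. Lowering $\theta$ from 1 thus saves at most $2b\sigma$ per unit, while it costs $\varepsilon/2$.

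(b) It equals $F+K(y)$ if $h$ has been linearized only at points $\xi_{k'}$ with $k'<k$. By (11), one can then take $\theta=1$ and $\pi=0$.

(c) It is positive if $h$ has been linearized at $\xi_k$, because then $\pi\ge\varepsilon\theta$.

The choice of $\sigma$ ensures $F+K(y)\le-\varepsilon/8$. The levels of successive probes differ by $4b\sigma$, and those of the final assignments are at least $4b\sigma$ higher than the last of them. By (a)–(c), the algorithm visits exactly one probe of each index $1,\dots,Q$, in that order.

*Cancellation of the costs.* Let $D_{l,s}$ be the cost of $y'_l$, plus the weights of the set registers $(l,s',1)$, minus the weights of the set registers $(l,s',0)$, over $s'\le s$. When the two probes for $(l,s)$ are compared, their values differ by $D_{l,s-1}$. The master program can choose $y'_l=1$ only if this number is nonpositive, and $y'_l=0$ only if it is nonnegative. The register written then moves it by $\sigma2^{-s}$ in the direction of zero. Since $|D_{l,0}|\le\sigma$, induction gives $|D_{l,s}|\le\sigma2^{-s}$.

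After the probes, $K(y)$ on the final assignments equals a constant plus $\sum_ly'_lD_{l,2b}$. It varies by at most $b\sigma2^{-2b}$, which is less than the spacing $\sigma2^{-b}$ of their levels. By (a)–(c), all $2^b$ final assignments are visited in order of index. Each is selected by a master program of value at most $-\varepsilon/8$. □

## 8. Theoretical comparison with generalized Benders decomposition

Theorems 1 and 2 depend on keeping a separate model of each function. GBD merges these models into the single cut (2), and the following variant of the example in [10] shows what is lost. Consider

$$
\min\Bigl\{c^{\mathrm T}y+\sum_lw_l:\ (2x_l-1)^2\le w_l\ \ (l\le m),\ x=y\Bigr\}, \tag{12}
$$

with $x\in[0,1]^m$, $w\in[0,2]^m$ and $y\in\{0,1\}^m$. Here $r=1$ and $W=8m$. By Theorem 1, outer-approximation reaches a gap of $m/8$ in a number of iterations independent of $m$.

**Theorem 6.** *For every $c\in[0,1/8]^m$, GBD needs at least $e^{m/8}$ iterations to raise its lower bound for (12) to $z-m/8$. A branch and bound tree that proves this bound by continuous relaxations over convex subsets of the cube has at least $e^{m/8}$ leaves.*

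**Proof.** We have $z=m$, and the relaxed value function is

$$v(y)=c^{\mathrm T}y+\sum_l(2y_l-1)^2.$$

Each Benders cut gives an affine minorant of $v$. In either method, therefore, the vertices of the cube are covered by convex sets on which $v\ge7m/8$, one for each cut or leaf.

At the midpoint of two vertices at Hamming distance $d$, the value of $v$ is at most $9m/8-d$. Two vertices in one set are thus at distance at most $m/4$. By Hoeffding's inequality, such a set contains at most $2^me^{-m/8}$ vertices. □

By (2), the outer-approximation bound dominates the Benders bound when both use the same subproblems. This is the form in which the result is stated in [9]. The two methods need not select the same subproblems, however, and the conclusion about iterations drawn in [6] fails.

**Theorem 7.** *For each $m\ge2$ there is a program $P$ satisfying the assumptions of [6], in which $U\subset\{0,1\}^m$ has $2^{m-1}+1$ elements, such that for every $c\in[-1/m,0]^m$:*

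(i) *GBD stops after at most two subproblems from every starting point;*

(ii) *outer-approximation visits all of $U$ from every starting point other than the unique optimum.*

**Proof.** Let $U=\{y\in\{0,1\}^m:y_m\le y_l\text{ for all }l\}$. It consists of the all-ones vector $\mathbf 1$ and the *ordinary* assignments, those with $y_m=0$. Take $x,x'\in[-1,2]^m$ and $t\in[-10m,10m]$. Put $a_l=2$ for $l<m$ and $a_m=2m$, and define

$$G(x,x')=\sum_la_l\bigl(x_l^2+x_l'^2-1\bigr)+2x'_m-1 .$$

The program minimizes $c^{\mathrm T}y+t$ subject to

$$y\le x,\qquad\mathbf 1-y\le x',\qquad\max\{G,0\}^2\le t,\qquad2y_m-4\le t .$$

All functions are convex and continuously differentiable, and every subproblem satisfies Slater's condition.

On the nonnegative orthant $G$ is strictly increasing in each variable. For ordinary $y$ the subproblem therefore has the unique solution $(x,x')=(y,\mathbf 1-y)$, with $G=t=1$. At $y=\mathbf 1$ it has $t=0$. Since $c\le0$, the unique optimal assignment is $\mathbf 1$.

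Let $T(y,\tilde y)$ be the tangent of $\max\{G,0\}^2$ at the solution for an ordinary $y$, evaluated at $(\tilde y,\mathbf 1-\tilde y)$. If $y$ and $\tilde y$ differ in $d$ of the first $m-1$ coordinates, direct calculation gives

$$
T(y,\tilde y)=\begin{cases}1-8d,&\tilde y\text{ ordinary},\\-3-8m-8d,&\tilde y=\mathbf 1.\end{cases} \tag{13}
$$

(i) The last constraint of the program is inactive in every subproblem. At an ordinary $y$ the multipliers are unique, and the Benders cut is $\mu\ge T(y,\cdot)$. By (13) the next assignment is $\mathbf 1$. There the gradient of $\max\{G,0\}^2$ vanishes, and the cut is $\mu\ge0$. The lower bound becomes $c^{\mathrm T}\mathbf 1=z$, and GBD stops.

(ii) Suppose that only ordinary assignments have been visited. By (13), the tangents allow $t=-7$ at every unvisited assignment. Its value in the master program is therefore determined by the last constraint. That value is $c^{\mathrm T}y-4\le-4$ for ordinary $y$, and lies in $[-3,-2]$ for $y=\mathbf 1$. Visited assignments have value at least $z^*\ge0$. Hence every ordinary assignment is selected before $\mathbf 1$. □

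The last constraint is redundant in this program. It tightens the outer-approximation master program, and in doing so steers the search away from the optimum. The effect persists on a box of costs of width $1/m$, which is consistent with Theorem 2 because the order grows with $m$.

## 9. Conclusions

The advantage of outer-approximation over generalized Benders decomposition does not follow from the dominance of its lower bounds, which is compatible with exponentially more iterations. An advantage can be proved when the nonlinear functions have low order. The gap then closes at the rate $Wk^{-2/(r+1)}$, with no other dependence on the size of the problem. For perturbed binary costs, the expected number of feasible subproblems is polynomial in $m\phi W$. Neither property holds for generalized Benders decomposition, and the exponents in both are exact. This gives a quantitative reason for splitting nonlinear functions into terms of low order.

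The constants obtained are far larger than observed iteration counts, and a power of a logarithm separates Theorems 2 and 5. It also remains open whether a polylogarithmic bound in the spirit of Theorem 3 holds for synthesis problems in which each binary variable switches its own nonlinear unit.
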